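# A SHORT PROOF OF THE ALMOST SURE CONVERGENCE RATE OF THE KACZMARZ ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Powell proved that, for i.i.d. measurement directions with logarithmic Kaczmarz bound $\rho$, the squared error of the Kaczmarz algorithm is almost surely $o(r^{-n})$ for every $0<r<1/\rho$. We derive this from one average over the sphere and the strong law of large numbers, without fractional moments, martingales or a covering argument. We also include brief proofs of their two companion theorems. A separate argument shows that the directions need not be identically distributed.

## 1. Introduction

The Kaczmarz algorithm [10] recovers a vector $x\in\mathbb R^d$ from measurements $y_n=\langle x,\varphi_n\rangle$ by enforcing one equation at a time. From a fixed starting point $x_0$ it computes

$$x_n=x_{n-1}+\frac{y_n-\langle\varphi_n,x_{n-1}\rangle}{\|\varphi_n\|^2}\,\varphi_n,\qquad n\ge1.\tag{1.1}$$

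For randomly chosen equations, Strohmer and Vershynin [14] proved exponential decay of the mean squared error. A typical run can converge faster than the mean suggests, and Chen and Powell [1] quantified this in three theorems. Their Theorem 5.3 gives exact asymptotics for uniformly distributed directions, and their Theorem 6.2 derives an almost sure rate from a moment bound of order $s>0$. Their Theorem 6.3 gives their best rate for a general i.i.d. sequence, in terms of an expected logarithm. Extensions to subspace measurements appear in [2].

The proof of the last theorem in [1] passes through moments of small order. It bounds the moments of the error, converts these bounds into almost sure rates, and lets the order tend to zero. A finite cover of the sphere is then needed to find one order that works in every direction. The obstacle to using the law of large numbers is that the successive error ratios are dependent [1, Example 6.1].

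We avoid this obstacle by using operator norms of blocks of iterations, which are independent. Replacing a vector norm by an operator norm costs only an additive constant in the logarithm, whatever the length of the block.

The ingredients come from the theory of random matrix products. Blocking goes back to Furstenberg and Kesten [6]. Estimating a matrix norm on a random vector is also a familiar device; see [4] and [8, Section 9]. In that language, we show that the top Lyapunov exponent is at most $\sup_{\|w\|=1}\mathbb E\log\|Aw\|$. Bounds of this form are known for invertible matrices, see [7] and [15, Corollary 3.4], and for finite families preserving a cone [13, Lemmas 1 and 2]. The argument of Protasov and Jungers [13] is closest to ours, with an interior point of the cone in the role of our spherical average. Kaczmarz projections are singular and need not preserve a cone, and we use none of these results.

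**Overview and main results.** Sections 2 and 3 fix the hypotheses and notation. The simplified proof is that of Theorem 5.1, which is [1, Theorem 6.3]. It needs only Definition 2.1 and the identity (3.1).

So that all three theorems of [1] are covered, Theorems 4.1 and 5.3 below prove the other two. For these we claim no new idea: the proofs are condensed forms of the known ones. Section 6, which is not needed for the rest, removes the assumption of identical distribution from the convergence rate in Theorem 5.1. The classical limit theorems that we use can be found in [5].

## 2. Random measurements

We take $d\ge2$, since for $d=1$ the algorithm finds $x$ in one step. Throughout, each $\varphi_n$ is almost surely nonzero and the directions $u_n=\varphi_n/\|\varphi_n\|$ are independent. We set $\log0=-\infty$. The following conditions are those of [1].

**Definition 2.1.** A random unit vector $u$ has *Kaczmarz bound $\alpha\in(0,1)$ of order $s>0$* if

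$$\forall w\in\mathbb S^{d-1},\qquad \mathbb E\,(1-\langle w,u\rangle^2)^s\le\alpha^s.\tag{2.1}$$

It has *logarithmic Kaczmarz bound $\rho\in(0,1)$* if

$$\forall w\in\mathbb S^{d-1},\qquad \mathbb E\log(1-\langle w,u\rangle^2)\le\log\rho.\tag{2.2}$$

Let $\mu$ be the uniform probability measure on $\mathbb S^{d-1}$. Under $\mu$, the angle $\theta$ to any fixed unit vector has the bounded density

$$\frac{\omega_{d-2}}{\omega_{d-1}}\sin^{d-2}\theta,\qquad 0\le\theta\le\pi,\tag{2.3}$$

where $\omega_k$ is the area of $\mathbb S^k$. In particular, $\log\cos^2\theta$ and $\log\sin^2\theta$ have finite mean and variance.

## 3. Basic error formulas

Let $P_n=I-u_nu_n^T$ be the orthogonal projection onto $u_n^\perp$. Thus $\|P_n\|\le1$, and $\|P_nw\|^2=1-\langle w,u_n\rangle^2$ for unit vectors $w$. By (1.1), the error $z_n=x-x_n$ satisfies $z_n=P_nz_{n-1}$, so

$$z_n=M_nz_0,\qquad M_n=P_n\cdots P_1,\quad M_0=I.\tag{3.1}$$

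The companion results use a scalar form of this identity. Put $w_n=z_n/\|z_n\|$, or $w_n=e_1$ if $z_n=0$. Then

$$\|z_n\|^2=\|z_0\|^2\prod_{k=1}^n\xi_k,\qquad \xi_k=1-\langle w_{k-1},u_k\rangle^2.\tag{3.2}$$

Let $\mathcal F_n$ be the sigma algebra generated by $u_1,\dots,u_n$. Given $\mathcal F_{n-1}$, the vector $w_{n-1}$ is fixed, while $u_n$ keeps its distribution.

## 4. Almost sure convergence for uniform measurements

Let $\xi=\sin^2\theta$, where $\theta$ has the density (2.3), and put

$$R=\exp(-\mathbb E\log\xi)\in(1,\infty),\qquad \sigma^2=\operatorname{Var}(\log\xi)\in(0,\infty).$$

The next proof rests on an invariance observation made by Cohen and Newman [3] for matrix products, and in [1, Lemma 5.1] for the present setting.

**Theorem 4.1** ([1, Theorem 5.3]). *Suppose that each $u_n$ has distribution $\mu$ and that $x_0\ne x$. Then, almost surely,*

$$\lim_{n\to\infty}\|x-x_n\|^{2/n}=R^{-1},\qquad \limsup_{n\to\infty}\big(R^n\|x-x_n\|^2\big)^{1/\sqrt{2\sigma^2n\log\log n}}=e.$$

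*Moreover, for every $t\in\mathbb R$,*

$$\lim_{n\to\infty}\Pr\Big[R^n\|x-x_n\|^2\ge\|x-x_0\|^2e^{t\sigma\sqrt n}\Big]=\frac1{\sqrt{2\pi}}\int_t^\infty e^{-\tau^2/2}\,d\tau.$$

*Proof.* By (2.3), the conditional distribution of $\xi_n$ given $\mathcal F_{n-1}$ is always that of $\xi$. Since $\xi_1,\dots,\xi_{n-1}$ are $\mathcal F_{n-1}$-measurable, the $\xi_n$ are independent copies of $\xi$. By (3.2),

$$\log\big(R^n\|z_n\|^2\big)=\log\|z_0\|^2+\sum_{k=1}^n\log(R\xi_k)$$

is therefore a random walk whose steps have mean $0$ and variance $\sigma^2$. After taking logarithms, the three assertions are the strong law of large numbers, the law of the iterated logarithm and the central limit theorem for this walk. ∎

## 5. Almost sure convergence for general measurements

We now come to the main proof. We use the strong law in the following form: averages of i.i.d. variables $Z_j\in[-\infty,0]$ converge almost surely to $\mathbb EZ_1$. If $\mathbb EZ_1=-\infty$, this follows by applying the usual law to $\max(Z_j,-K)$ and letting $K\to\infty$.

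**Theorem 5.1** ([1, Theorem 6.3]). *Suppose that the $u_n$ are i.i.d. and have logarithmic Kaczmarz bound $\rho$. Then*

$$\forall\,0<r<1/\rho,\qquad\lim_{n\to\infty}r^n\|x-x_n\|^2=0\quad\text{almost surely.}\tag{5.1}$$

*Proof.* Every logarithm below lies in $[-\infty,0]$, so Tonelli's theorem justifies all changes in the order of integration.

*Step 1: a fixed vector.* By (2.2) and scaling, $\mathbb E\log\|P_mz\|^2\le\log\rho+\log\|z\|^2$ for every fixed $z$ with $\|z\|\le1$. Since $P_m$ is independent of $M_{m-1}$, induction on $m$ gives

$$\forall w\in\mathbb S^{d-1},\qquad\mathbb E\log\|M_mw\|^2\le m\log\rho.\tag{5.2}$$

*Step 2: the operator norm.* Given a matrix $A$ with $\|A\|\le1$, choose unit vectors $a,v$ with $A^Ta=\|A\|v$. Then

$$\|Aw\|\ge|\langle a,Aw\rangle|=\|A\|\,|\langle v,w\rangle|.$$

Taking logarithms and averaging over $w$ gives

$$\log\|A\|^2\le c_d+\int\log\|Aw\|^2\,d\mu(w),$$

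where $c_d=-\int\log\langle v,w\rangle^2\,d\mu(w)$ is finite and does not depend on $v$, by (2.3). Put $A=M_m$ and take expectations. By (5.2),

$$\mathbb E\log\|M_m\|^2\le c_d+m\log\rho.\tag{5.3}$$

*Step 3: independent blocks.* Fix $m$. The blocks $B_j=P_{jm}\cdots P_{(j-1)m+1}$ are independent copies of $M_m$, and $\|M_n\|\le\prod_{j\le n/m}\|B_j\|$. By the strong law and (5.3), almost surely,

$$\limsup_{n\to\infty}\frac{\log\|M_n\|^2}{n}\le\lim_{n\to\infty}\frac1n\sum_{j\le n/m}\log\|B_j\|^2=\frac{\mathbb E\log\|M_m\|^2}{m}\le\log\rho+\frac{c_d}m.$$

Letting $m\to\infty$ through the integers gives $\limsup_n\|M_n\|^{2/n}\le\rho$ almost surely. Since $\|x-x_n\|\le\|M_n\|\,\|z_0\|$ and $r\rho<1$, this proves (5.1). ∎

**Remark 5.2.** The proof applies unchanged to any i.i.d. real matrices with $\|P_n\|\le1$ and $\mathbb E\log\|P_nw\|^2\le\log\rho$ for all unit $w$. This includes the projections associated with random subspaces of $\mathbb R^d$ in [2].

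The remaining theorem of [1] also describes the behavior at the endpoint $r=1/\alpha$. We recall its supermartingale proof from [1], where the earlier use of martingales for such algorithms is credited to [11].

**Theorem 5.3** ([1, Theorem 6.2]). *Suppose that the $u_n$ have a common Kaczmarz bound $\alpha$ of order $s>0$. Then $\alpha^{-n}\|x-x_n\|^2$ converges almost surely to a random variable $X\ge0$ with $\mathbb EX^s<\infty$. Consequently, $r^n\|x-x_n\|^2\to0$ almost surely for every $0<r<1/\alpha$.*

*Proof.* By (2.1), $\mathbb E[\xi_n^s\mid\mathcal F_{n-1}]\le\alpha^s$. Hence, by (3.2), $Y_n=(\alpha^{-n}\|z_n\|^2)^s$ is a nonnegative supermartingale. By Doob's theorem, such a process converges almost surely to a limit $Y$ with $\mathbb EY\le\mathbb EY_0$. Take $X=Y^{1/s}$. ∎

## 6. Measurements that are not identically distributed

Both the covering argument in [1] and Step 3 above use the common distribution of the $u_n$. This assumption can be dropped if we average over a small Gaussian perturbation of one direction instead of the whole sphere. The following lemma, in the spirit of smoothing a logarithmic potential, removes the singularity in (2.2) at a cost that does not depend on the distribution.

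**Lemma 6.1.** *If $u$ has logarithmic Kaczmarz bound $\rho$, then for every unit vector $w$ and every $\delta>0$,*

$$\mathbb E\log\big(1-\langle w,u\rangle^2+\delta^2\big)\le\log\rho+\delta\sqrt{2\pi d}.$$

*Proof.* Let $P=I-uu^T$ and $h=\gamma w+\delta g$, where $\gamma\sim N(0,1)$, $g\sim N(0,I_d)$ and $u$ are independent.

For fixed $u$, choose a unit vector $v\perp u$ with $Pw=\|Pw\|v$. Then $\|Ph\|\ge|\langle v,h\rangle|$, and $\langle v,h\rangle$ is a centered Gaussian variable of variance $\|Pw\|^2+\delta^2$. Integrating first in $h$ and then in $u$ gives the first inequality in

$$\begin{aligned}\mathbb E\log(\|Pw\|^2+\delta^2)+\mathbb E\log\gamma^2&\le\mathbb E\log\|Ph\|^2\\&\le\log\rho+\mathbb E\log\|h\|^2\\&\le\log\rho+\mathbb E\log(\gamma^2+d\delta^2).\end{aligned}$$

The second inequality is (2.2) for fixed $h$. The order of integration may be changed because $\log\|Ph\|^2\le\|h\|^2$, which is integrable. The third is Jensen's inequality for fixed $\gamma$.

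It remains to subtract the finite number $\mathbb E\log\gamma^2$ and to note that

$$\mathbb E\log\Big(1+\frac{d\delta^2}{\gamma^2}\Big)\le\frac1{\sqrt{2\pi}}\int_{\mathbb R}\log\Big(1+\frac{d\delta^2}{\tau^2}\Big)d\tau=\delta\sqrt{2\pi d}.\qquad∎$$

We shall use the Azuma–Hoeffding inequality [9, 12]: if $L_1,\dots,L_n$ are adapted to $(\mathcal F_k)$ and take values in a fixed interval of length $\ell>0$, then

$$\forall t>0,\qquad\Pr\Big[\sum_{k=1}^n\big(L_k-\mathbb E[L_k\mid\mathcal F_{k-1}]\big)\ge t\ell\sqrt n\Big]\le e^{-2t^2}.\tag{6.1}$$

**Theorem 6.2.** *Suppose that the $u_n$ are independent, not necessarily identically distributed, and have a common logarithmic Kaczmarz bound $\rho$. Then for all $n\ge1$ and $t>0$, with probability at least $1-e^{-2t^2}$,*

$$\|x-x_n\|^2\le\rho^n\|x-x_0\|^2\exp\Big(\sqrt{2\pi dn}+t\sqrt n\,\log(n+1)\Big).\tag{6.2}$$

*In particular, (5.1) holds.*

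*Proof.* Fix $n$ and put $L_k=\log(\xi_k+1/n)$. These variables lie in an interval of length $\log(n+1)$. Lemma 6.1 with $\delta=n^{-1/2}$ gives

$$\mathbb E[L_k\mid\mathcal F_{k-1}]\le\log\rho+\sqrt{2\pi d/n}.$$

By (3.2), $\|z_n\|^2\le\|z_0\|^2\exp(L_1+\dots+L_n)$, so (6.1) yields (6.2).

Now take $t=\sqrt{\log n}$ for $n\ge2$. The failure probabilities are at most $n^{-2}$, and the exponential factor in (6.2) is $e^{o(n)}$. The Borel–Cantelli lemma gives (5.1). ∎

By Jensen's inequality, (2.1) implies (2.2) with $\rho=\alpha$. Thus Theorem 6.2 contains both (5.1) and the conclusion of Theorem 5.3 for $r<1/\alpha$.
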